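# The Exact Oversmoothing Threshold of Multi-Head Graph Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory of oversmoothing in attention-based Graph Neural Networks (GNNs) gives sufficient conditions for collapse, usually for a single head. In this work, we determine the exact threshold for networks that concatenate arbitrarily many heads. For every connected graph with self-loops and a class of activations including ReLU, GELU and tanh, there is a number $\rho$ such that weights of spectral norm below $1/\rho$ force exponential oversmoothing. Any larger norm allows a network to simulate an arbitrary continuous message-passing algorithm exactly and to unlimited depth. The number $\rho$ is the best rate certified by a common quadratic Lyapunov function, and it can far exceed the joint spectral radius that governs one linear head. For unrestricted attention, the threshold is within a factor two of $\Lambda^{-1/2}$, where $\Lambda$ is the largest adjacency eigenvalue. On $\Delta$-regular graphs, with $K$ heads and attention ratios below $R$, it has order $\min(K,\Delta,R)^{-1/2}$ once this minimum is large. On complete graphs with weights of norm one, the critical attention ratio is $9$.

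## 1 Introduction

A message-passing GNN repeatedly averages the representations of neighboring nodes. In a deep network these representations can become indistinguishable, which is known as *oversmoothing*. For Graph Convolutional Networks (GCNs), this happens exponentially fast whenever the spectral norm of the weights is below the reciprocal of the second largest eigenvalue modulus of the convolution [1, 2].

Attention [3, 4] lets a node choose how to average, and one may hope that this prevents the collapse. Wu, Ajorlou, Wu and Jadbabaie [5] studied the question through products of stochastic matrices and their joint spectral radius. They proved exponential oversmoothing when products of the entrywise absolute weight matrices stay bounded, under an additional condition in the nonlinear case. Their analysis is carried out for one head, with the remark that it extends to averaged heads. It leaves open how large the weights must be before attention can prevent oversmoothing.

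The hidden layers of Graph Attention Networks (GATs) and transformers *concatenate* their heads, and this changes the problem. One head returns a convex combination of value vectors, which is never longer than the longest of them. With $K$ heads, a node can take a different block of coordinates from each neighbor, and so assemble $K$ unit vectors into a vector of length $\sqrt K$. It is not clear that such a gain can be repeated at every layer, since one weight matrix must serve all nodes. In this paper, we determine exactly how much of it can be sustained.

**Our contributions are the following.**

- We identify the critical weight norm as the reciprocal of the best rate certified by a quadratic Lyapunov function (Theorem 1). Quadratic energy arguments are therefore complete for multi-head networks, although they are known to be conservative for one head.
- We show that no expressive power need be lost above the threshold. One fixed weight matrix supports the exact simulation of every continuous local update rule (Theorem 2).
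- We evaluate the threshold in terms of the graph, the attention ratio and the number of heads (Theorems 3–5). For unrestricted attention it is below one on every graph with at least three nodes, and it tends to zero as the degrees grow.
- We give explicit dot-product networks with contractive weights that preserve all node labels forever on open sets of inputs (Theorem 6). Their size does not depend on the graph.

## 2 Related Work

**Oversmoothing with and without attention.** The GCN results [1, 2] contract a quadratic energy, and the easy half of Theorem 1 follows their argument. Single-head attention is analyzed in [5–7]. For several heads, Dong et al. [8] and Wang et al. [9] give sufficient conditions for collapse on complete graphs. Altafini [10] studies consensus equilibria of a normalized multi-head model. Known ways to avoid or mitigate collapse include large random weights [11], residual connections [12], layer normalization [6], and increasingly sharp attention on stochastic block models [13]. Our networks have no residual connections or normalization, and their weights can be strict contractions. We know of no earlier necessary and sufficient norm condition for multi-head attention.

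**Quadratic Lyapunov functions.** Jadbabaie, Lin and Morse [14] observed numerically that convergent averaging dynamics can lack a common quadratic Lyapunov function, and Olshevsky and Tsitsiklis [15] proved it. Ando and Shih [16] quantified the gap between quadratic certificates and the joint spectral radius. The closest mathematical precedent for Theorem 1 is due to Shalit and Shamovich [17]. They characterize simultaneous similarity of linear operators to strict contractions by an operator-space spectral radius. Our separation argument is in the spirit of the lossless S-procedure of robust control [18]. The new points are that this duality applies to nonlinear layers, that its dual object is a fixed point of a softmax attention network, and that the resulting threshold can be evaluated.

## 3 Problem Setup

### 3.1 Notations

Let $\mathcal G$ be an undirected graph on $[N]$ with adjacency matrix $A$ and neighborhoods $\mathcal N_i$, both including self-loops. Let $\Lambda$ be the largest eigenvalue of $A$, and let $\Delta=\max_i|\mathcal N_i|$. The graph is $\Delta$-regular if $|\mathcal N_i|=\Delta$ for all $i$.

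Row $X_i$ of $X\in\mathbb R^{N\times d}$ represents node $i$. We write $\mathbf 1$ for the all-one vector and $e_i$ for the standard basis vectors. For $M\succeq0$, let $\|X\|_M^2=\operatorname{tr}(X^\top MX)$.

### 3.2 Graph attention mechanism

A score function $\Psi$ defines the attention matrix
$$P_{ij}=\frac{A_{ij}\exp\Psi(X_i,X_j)}{\sum_{k\in\mathcal N_i}\exp\Psi(X_i,X_k)}.$$
*Dot-product scores* have the form $xBx'^\top$. *GAT scores* have the form $\operatorname{LeakyReLU}_\alpha(xa+x'a')$, with a fixed slope $\alpha\in(0,1)$.

For $1<R\le\infty$, let $\mathcal P_R$ be the set of row-stochastic matrices with the same support as $A$ and with $P_{ij}/P_{ik}<R$ for all $j,k\in\mathcal N_i$. Thus $\mathcal P_\infty$ is unrestricted attention. Let $\mathcal P_{\rm GAT}$ be the set of matrices obtained from the scores $\operatorname{LeakyReLU}_\alpha(u_i+v_j)$ with $u,v\in\mathbb R^N$.

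A family $\mathcal P\subseteq\mathcal P_\infty$ is *flexible* if, whenever $y$ is nonconstant on $\mathcal N_i$, there are $P,P'\in\mathcal P$ that agree outside row $i$ and satisfy $(Py)_i\ne(P'y)_i$.

Every $\mathcal P_R$ is flexible. So is $\mathcal P_{\rm GAT}$: take $v=y$ and let $u_i$ be very positive or very negative. Row $i$ is then proportional to $e^{y_j}$ or to $e^{\alpha y_j}$ on $\mathcal N_i$, and the first choice gives a strictly larger mean of $y$.

### 3.3 Multi-head attention-based GNNs

A layer with $K$ heads computes
$$X^{(t+1)}=\sigma\Big(\big[P_1^{(t)}X^{(t)}W_1^{(t)},\ \dots,\ P_K^{(t)}X^{(t)}W_K^{(t)}\big]\Big).\tag{1}$$
Each head has its own score function, $\sigma$ acts entrywise, and the widths are arbitrary. Put $W^{(t)}=[W_1^{(t)},\dots,W_K^{(t)}]$. The *gain* of the network is $\sup_t\|W^{(t)}\|_2$. The network is *tied* if all its layers are identical.

In [3, 5], the scores of head $h$ depend only on $X_iW_h$ and $X_jW_h$. Our constructions can be put in that form. Append a block $\eta I$ to each $W_h$, and let the next layer ignore the additional outputs. This increases $\|W\|_2^2$ by at most $K\eta^2$, so it changes none of the thresholds below.

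### 3.4 Measure of oversmoothing

As in [5], we use $\mu(X)=\|X-\mathbf 1\mathbf 1^\top X/N\|_F$.

**Definition 1.** The *critical gain* $s_K(\mathcal P)$ is the supremum of all $s$ with the following property. For every network with at most $K$ heads per layer and gain at most $s$, every trajectory whose attention matrices lie in $\mathcal P$ satisfies $\mu(X^{(t)})\to0$. We write $s_\infty(\mathcal P)$ when the number of heads is unrestricted.

### 3.5 Assumptions

The following assumptions are in force throughout.

- **A1.** The graph is connected, has $N\ge2$ nodes, and has a self-loop at each node.
- **A2.** The score functions are continuous, and $\mathcal P$ is flexible.
- **A3.** The activation $\sigma$ is continuous, is strictly increasing on $[0,\infty)$, and satisfies $0\le\sigma(x)/x\le1$ for $x\neq0$. Moreover, $\sigma(x)/x\to1$ as $x\downarrow0$ or as $x\to\infty$.

The identity, ReLU, LeakyReLU, ELU, GELU, SiLU and tanh all satisfy **A3**.

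## 4 Main Results

We first associate a number $\rho$ with a single channel of the network (Section 4.1). We then show that the absence of a quadratic certificate produces a fixed point (Section 4.2), and relate certificates to linear averaging (Section 4.3). The main theorems follow in Section 4.4. We evaluate the threshold in Section 4.5 and compare architectures in Section 4.6. All proofs are in the appendices.

### 4.1 The quadratic radius

Each output column in (1) has the form $\sigma(Py)$, where $y$ is a column of $XW$. Consider the inequality
$$\|\sigma(Py)\|_M\le r\|y\|_M\qquad\text{for all }P\in\mathcal P,\ y\in\mathbb R^N.\tag{2}$$
The forms that control $\mu$ are those in $\mathcal Q=\{M\succeq0:\ker M\subseteq\operatorname{span}\{\mathbf 1\}\}$. The Dirichlet energy is one example.

**Definition 2.** The *quadratic radius* $\rho=\rho(\mathcal P,\sigma)$ is the infimum of all $r\ge0$ for which some $M\in\mathcal Q$ satisfies (2).

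Connectivity and flexibility exclude degenerate certificates.

**Lemma 1.** *Every nonzero $M\succeq0$ that satisfies (2) for some finite $r$ belongs to $\mathcal Q$. The infimum defining $\rho$ is attained, and $0<\rho<\infty$.*

### 4.2 From the absence of a certificate to a fixed point

A network can use a different attention matrix in each head, and can repeat a column within a head. It can therefore realize any nonnegative integer combination of single-channel Gram matrices. Convex separation then gives the key lemma.

**Lemma 2.** *Let $s\rho>1$. There are $K\le N(N+1)/2$ matrices $P_h\in\mathcal P$ and blocks $Y_h$ such that $Y=[Y_1,\dots,Y_K]$ and $X=\sigma([P_1Y_1,\dots,P_KY_K])$ satisfy*
$$s^2XX^\top\succ YY^\top.\tag{3}$$
*Whenever (3) holds, $X$ has rank $N$ and $Y=XW$ for some $W$ with $\|W\|_2<s$.*

### 4.3 Reduction to linear averaging

The next lemma removes the activation from lower bounds on $\rho$.

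**Lemma 3.** *Let $M\in\mathcal Q$ attain $\rho$, and let $P$ lie in the closure of $\mathcal P$.*

1. *We have $\|Py\|_M\le\rho\|y\|_M$ for every entrywise nonnegative $y$.*
2. *If $\rho\le1$, then $M\mathbf 1=0$ and the inequality holds for every $y$.*

### 4.4 Main Theorems

**Theorem 1.** *The critical gain is $s_\infty(\mathcal P)=1/\rho$. More precisely:*

1. *There is $C=C(\mathcal P,\sigma)$ such that every trajectory with attention matrices in $\mathcal P$ satisfies*
$$\mu(X^{(t)})\le C\,\|X^{(0)}\|_F\prod_{k<t}\big(\rho\,\|W^{(k)}\|_2\big).$$
2. *For every $s>1/\rho$, some tied network with dot-product scores, at most $N(N+1)/2$ heads and gain below $s$ has a fixed point of rank $N$ whose attention matrices lie in $\mathcal P$. If $\mathcal P=\mathcal P_{\rm GAT}$, the network can use GAT scores.*

**Remark 1.** For ReLU and LeakyReLU, the rate in part 1 is optimal at every gain. In part 2, multiply $W$ by $\theta>0$ and the dot-product scores of layer $t$ by $\theta^{-2t}$. The fixed point $X$ becomes the trajectory $\theta^tX$.

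A single fixed point does not show that a network is expressive. The next theorem does, at the same threshold. Let $\Omega=[0,1]^{N\times m}$. A *local rule* is a continuous map $\Phi:\Omega\to\Omega$ whose $i$-th output row depends only on the input rows in $\mathcal N_i$. After rescaling, this includes every continuous message-passing layer with bounded states.

**Theorem 2.** *Let $1<R\le\infty$, $s>s_\infty(\mathcal P_R)$ and $m\ge1$. There exist a matrix $W$ with $\|W\|_2<s$, a continuous encoding $E:\Omega\to\mathbb R^{N\times d}$, an open set $\mathcal U\supset E(\Omega)$ and $c>0$ with the following properties.*

*Row $i$ of $E(a)$ is an injective function of $(a_j)_{j\in\mathcal N_i}$. For every local rule $\Phi$, there is a layer $F_\Phi$ with weight matrix $W$, continuous scores and all attention matrices in $\mathcal P_R$ such that*

1. *$F_\Phi(E(a))=E(\Phi(a))$ for every $a\in\Omega$;*
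2. *$F_\Phi(\mathcal U)\subset\mathcal U$, and every $X\in F_\Phi(\mathcal U)$ has rank $N$ and satisfies $\mu(X)\ge c$.*

Stacking these layers simulates any sequence of local rules. The identity rule retains the entire input at every depth. The encoding includes a positional code, and the attention restores that code exactly after every small perturbation.

### 4.5 The value of the threshold

We begin with unrestricted attention on an arbitrary graph.

**Theorem 3.** *On every graph,*
$$\Lambda^{-1/2}\le s_\infty(\mathcal P_\infty)\le2\Lambda^{-1/2},$$
*and $s_\infty(\mathcal P_\infty)<1$ whenever $N\ge3$. Uniformly over $\Delta$-regular graphs,*
$$\Delta^{-1/2}\le s_\infty(\mathcal P_{\rm GAT})\le(2+o(1))\Delta^{-1/2}\qquad(\Delta\to\infty).$$

Next we ask how uneven attention must be to prevent oversmoothing at gain one, which is the gain of spectrally normalized weights.

**Theorem 4.** *Suppose that $\sigma$ is also $1$-Lipschitz, and let $R<\infty$.*

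1. *On the complete graph, $s_\infty(\mathcal P_R)\ge\sqrt{8/(R-1)}$ for all $N$. For $3\le R\le9$, the critical gain converges to this bound as $N\to\infty$. For $R>9$, it is below one for all large $N$.*
2. *On the cycle with $N\ge7$ nodes, $s_\infty(\mathcal P_R)>1$ if $R-1<\frac13\sin\frac\pi N$, and $s_\infty(\mathcal P_R)<1$ if $\frac{R-1}{R+1}>2\tan\frac\pi N$.*

On a long cycle, attention within a factor $1+O(1/N)$ of uniform is thus already enough. Finally, we limit the number of heads.

**Theorem 5.** *On every graph, $s_K(\mathcal P)\ge K^{-1/2}$. There are absolute constants $n_0$ and $C$ such that, on every $\Delta$-regular graph with $n=\min(K,\Delta,R)\ge n_0$,*
$$n^{-1/2}\le s_K(\mathcal P_R)\le C\,n^{-1/2}.$$

### 4.6 Comparison with the GCN and with a single head

Consider a $\Delta$-regular expander whose random walk has second largest eigenvalue modulus $O(\Delta^{-1/2})$. To avoid oversmoothing, a ReLU GCN needs gain at least of order $\sqrt\Delta$ [1], and one attention head needs gain at least $1$. With $\Delta$ heads, the critical gain has order $1/\sqrt\Delta$. High degree therefore raises the gain that convolution needs and lowers the gain that multi-head attention needs.

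For linear networks, a single head is controlled by the joint spectral radius of $\mathcal P_R$ modulo constant vectors, which is below one for finite $R$ [5]. In this case $\rho$ is the usual quadratic upper bound on that radius [16]. Theorem 1 shows that multi-head networks realize the whole gap between the two quantities.

## 5 Explicit Networks

The preceding constructions depend on the graph. We now give two tied networks that depend on it only through one scalar $\gamma$. Both have gain $s$ and use the dot-product scores
$$\Psi_h(x,x')=\gamma\,\langle x^{(h)},x'W_h\rangle,$$
where $x^{(h)}$ is the block of $x$ belonging to head $h$.

- **The tanh network.** Let $H$ be a Hadamard matrix of order $K\ge2$. Use $K$ heads of width one and $W=sH^\top/\sqrt K$. A *label* is a pair $(k,\varepsilon)\in[K]\times\{\pm1\}$, and its *code* is the row $\varepsilon H_k$.
- **The ReLU network.** Let $K$ be a prime power. Use $K$ heads of width $K$, and index coordinates by $(h,c)\in\mathbb F_K^2$, where $h$ is the head. Set $S_{(a,b),(h,c)}=1$ if $b+c=ah$, and $0$ otherwise. Let $W=s(S-\mathbf 1\mathbf 1^\top/K)/\sqrt K$. A label is an element of $\mathbb F_K^2$, and its code is the corresponding row of $S$.

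A labeling of the nodes is *complete* if every neighborhood contains every label. Its code matrix $Z$ has the code of node $i$ in row $i$.

**Theorem 6.** *Let $s>1/\sqrt K$ for the tanh network, or $s>\sqrt K/(K-1)$ for the ReLU network. There are $a=a(K,s)>0$ and $\gamma=\gamma(K,s,\Delta)$ with the following property. For every complete labeling and every input sufficiently close to $aZ$, the matrix $X^{(t)}$ has the sign pattern of $Z$ for all $t\ge1$. Both $\mu(X^{(t)})$ and $\mu(X^{(t)})/\|X^{(t)}\|_F$ stay bounded away from zero.*

With $\ell$ labels, a uniformly random labeling is complete with probability at least $1-N\ell\exp(-\min_i|\mathcal N_i|/\ell)$. On sufficiently dense graphs, Theorems 5 and 6 therefore give $s_K(\mathcal P_\infty)=K^{-1/2}$ for tanh. For ReLU they determine the critical gain within a factor $K/(K-1)$. For example, eight ReLU heads of width eight suffice at gain $0.41$.

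**Remark 2.** The tanh proof only requires a node with code $z$ to see the label $(h,z_h)$ for each $h$. For $H=\begin{pmatrix}1&1\\-1&1\end{pmatrix}$, each node needs its own label and the next one in the cyclic order $(1,+),(2,+),(1,-),(2,-)$. Such a labeling exists on a cycle of length divisible by four. It extends to the whole graph by giving each new node the label preceding that of a labeled neighbor. Hence $s_2(\mathcal P_\infty)=1/\sqrt2$ for tanh on every graph containing such a cycle.

**Remark 3.** In the tanh network, the entrywise absolute value $|W|$ has spectral radius $s\sqrt K$. The weight assumption of [5] therefore holds exactly up to our threshold, so the results are consistent. Beyond the threshold, the features are still bounded and all attention coefficients on edges are still bounded below, yet the labels survive.

## 6 Conclusion

We have determined the weight norm at which multi-head attention becomes able to prevent oversmoothing. Below it, all networks collapse exponentially. Above it, depth need not cost any expressive power. The threshold is decided by quadratic Lyapunov functions, and it can lie far below one.

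These results describe what the architecture can represent, and do not say which parameters training will find. For dot-product and GAT scores at the general threshold, we prove that fixed points exist but not that they are stable. Robustness is proved for continuous scores in Theorem 2 and for the dot-product networks in Theorem 6. The exact value of $s_K$ for an arbitrary graph and fixed $K$ remains open.

## Appendix A. Basic Facts

Besides convex separation and Carathéodory's theorem for cones, we use the following results.

- **Tietze's theorem.** A continuous function from a closed subset of Euclidean space to a closed interval extends continuously to the whole space, with values in that interval.
- **Kashin's theorem [19].** There is $\kappa\in(0,1]$ such that, for every even $p$, some $p/2$-dimensional subspace of $\mathbb R^p$ satisfies $\|z\|_1\ge\kappa\sqrt p\,\|z\|_2$ for all its vectors $z$.
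- **Chernoff's bound [21].** A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.
- **The local lemma [21].** Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but $D$ others. If $ep(D+1)\le1$, then with positive probability none of them occurs.

For $X$ of rank $N$, we write $X^+=X^\top(XX^\top)^{-1}$, so that $XX^+=I$.

## Appendix B. Proof of Lemma 1

If $a\ne b$, then $\sigma(a)\ne\sigma(b)$ or $\sigma(-a)\ne\sigma(-b)$. Indeed, **A3** gives the first alternative when $\max(a,b)>0$, and the second otherwise.

Let $y$ be nonconstant on $\mathcal N_i$, and take $P,P'$ from the definition of flexibility. It follows that at least one of
$$\sigma(Py)-\sigma(P'y),\qquad \sigma(-Py)-\sigma(-P'y)\tag{4}$$
is a nonzero multiple of $e_i$.

Suppose $M\succeq0$ satisfies (2). The subspace $V=\ker M$ is invariant under every map $y\mapsto\sigma(Py)$. By (4), if $V$ contains a vector that is nonconstant on $\mathcal N_i$, then $e_i\in V$.

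If $V$ contains any nonconstant vector, **A1** shows that this vector is nonconstant on some $\mathcal N_i$. Hence $e_i\in V$. The vector $e_i$ is nonconstant on $\mathcal N_j$ for every neighbor $j$ of $i$, so $e_j\in V$ as well. Connectivity now gives $V=\mathbb R^N$, that is, $M=0$. This proves the first assertion.

The pair $M=I$, $r=\sqrt N$ satisfies (2), so $\rho<\infty$. Normalize a minimizing sequence of forms to have trace one. Any limit point is nonzero and satisfies (2) with $r=\rho$, so it belongs to $\mathcal Q$. If $\rho=0$, its kernel contains every $\sigma(Py)$, and hence some $e_i$ by (4). This contradicts membership in $\mathcal Q$. ∎

## Appendix C. Proof of Lemma 2

Let $\mathcal C$ be the convex cone of symmetric matrices generated by
$$s^2\sigma(Py)\sigma(Py)^\top-yy^\top,\qquad P\in\mathcal P,\ y\in\mathbb R^N.$$
Suppose $\mathcal C$ contains no positive definite matrix. The positive definite cone is open and convex. Separation therefore gives a nonzero symmetric $M$ such that $\operatorname{tr}(MZ)\le0$ on $\mathcal C$ and $\operatorname{tr}(MZ)\ge0$ for all $Z\succ0$. Thus $M\succeq0$, and $M$ satisfies (2) with $r=1/s$. Lemma 1 gives $M\in\mathcal Q$, so $\rho\le1/s$, a contradiction.

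By Carathéodory's theorem, there are $K\le N(N+1)/2$ pairs $(P_h,y_h)$ and coefficients $n_h>0$ with
$$\sum_hn_h\big(s^2\sigma(P_hy_h)\sigma(P_hy_h)^\top-y_hy_h^\top\big)\succ0.$$
Since the inequality is strict, we may take the $n_h$ rational, and then integral by scaling. Let $Y_h$ consist of $n_h$ copies of $y_h$. This gives (3).

Inequality (3) implies $XX^\top\succ0$. The matrix $W=X^+Y$ satisfies $XW=Y$ and
$$\|W\|_2^2=\big\|(XX^\top)^{-1/2}YY^\top(XX^\top)^{-1/2}\big\|_2<s^2.\qquad∎$$

## Appendix D. Proof of Lemma 3

For $y\ge0$, apply (2) to $cy$ and divide by $c>0$. Let $c\downarrow0$ or $c\to\infty$, according to **A3**. Since $Py\ge0$, we have $\sigma(cPy)/c\to Py$. This proves part 1 on $\mathcal P$, and continuity extends it to the closure.

Now let $\rho\le1$. For any $y$ and all large $c$, part 1 gives
$$\|c\mathbf 1+Py\|_M^2\le\|c\mathbf 1+y\|_M^2.$$
The terms quadratic in $c$ cancel, so $\mathbf 1^\top M(Py-y)\le0$. Replacing $y$ by $-y$ gives equality. Hence $(M\mathbf 1)^\top Py$ does not depend on $P$. Flexibility at node $i$, with $y=e_i$, forces $(M\mathbf 1)_i=0$. Thus $M\mathbf 1=0$, and part 2 follows by shifting $y$ by a multiple of $\mathbf 1$. ∎

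## Appendix E. Proof of Theorem 1

Let $M$ attain $\rho$. Summing the square of (2) over the columns of $X^{(t)}W^{(t)}$ gives
$$\|X^{(t+1)}\|_M\le\rho\,\|X^{(t)}W^{(t)}\|_M\le\rho\,\|W^{(t)}\|_2\,\|X^{(t)}\|_M.$$
Since $M\in\mathcal Q$, there are constants depending only on $M$ such that $\mu(X)\le C_1\|X\|_M\le C_2\|X\|_F$. This proves part 1.

For part 2, take $X$, $W$ and $P_h$ from Lemma 2, and partition the columns of $W$ as those of $Y$. Choose $L_h$ with $(L_h)_{ij}=\log(P_h)_{ij}$ for $j\in\mathcal N_i$, and put $B_h=X^+L_h(X^+)^\top$. Then $XB_hX^\top=L_h$, so the scores $xB_hx'^\top$ produce $P_h$ at $X$. Since $XW_h=Y_h$, the layer fixes $X$. Its rank is $N\ge2$, so $\mu(X)>0$.

If $P_h\in\mathcal P_{\rm GAT}$ is given by vectors $u_h,v_h$, use instead the GAT parameters $a=X^+u_h$ and $a'=X^+v_h$. ∎

## Appendix F. Proof of Theorem 2

### F.1 A self-correcting positional code

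Apply Lemma 2, and regard each column as a separate head $(P_h,y_h)$. The family $\mathcal P_R$ is relatively open, and (3) is an open condition. We may therefore perturb each $y_h$ to have distinct entries. We may then perturb the rows of $P_h$ so that $z_h=P_hy_h$ satisfies
$$z_h(i)\ne y_h(j)\qquad(j\in\mathcal N_i).$$

Let $X_*$ have columns $\sigma(z_h)$. By Lemma 2, it has rank $N$, and there is $W_*$ with columns $w_h$ such that $X_*w_h=y_h$ and $\|W_*\|_2<s$.

Choose a finite $R'\in(1,R)$ with all $P_h\in\mathcal P_{R'}$. Choose constants $c_{hi}>0$ such that $c_{hi}(P_h)_{ij}\in(1,R')$ for all $j\in\mathcal N_i$.

Every feature vector $x$ will begin with a block $\bar x$ holding the outputs of these heads. Let $\mathcal B_i$ be disjoint small closed balls around the rows of $X_*$. For $\bar x\in\mathcal B_i$, $\bar x'\in\mathcal B_j$ and $j\in\mathcal N_i$, define
$$\exp\Psi_h(x,x')=c_{hi}(P_h)_{ij}\,\frac{y_h(j)-z_h(i)}{\bar x'w_h-z_h(i)}.$$
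For sufficiently small balls, the right side is continuous and lies in $[1,R']$. Extend $\Psi_h$ continuously with values in $[0,\log R']$.

Let $\mathcal U$ be the set of $X$ such that $\bar X_i$ is interior to $\mathcal B_i$ for every $i$. For $X\in\mathcal U$,
$$\sum_{j\in\mathcal N_i}e^{\Psi_h(X_i,X_j)}\big(\bar X_jw_h-z_h(i)\big)=c_{hi}\sum_j(P_h)_{ij}\big(y_h(j)-z_h(i)\big)=0.$$
The attention average in head $h$ at node $i$ is thus exactly $z_h(i)$, and the first block of the output is exactly $X_*$. Whatever the remaining coordinates are, property 2 holds with $c=\mu(X_*)$.

### F.2 Carrying out the local rule

Choose $v\in(0,\infty)^N$ such that $v_k$ differs from the mean of $v$ over $\mathcal N_i$ whenever $k\in\mathcal N_i$. This excludes only finitely many hyperplanes. Put $u=X_*^+v$.

Add one head for each $(k,l)\in[N]\times[m]$, with value $\bar xu$. The full weight matrix is
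$$W=\begin{pmatrix}W_*&u&\cdots&u\\0&0&\cdots&0\end{pmatrix}.$$
After scaling $v$ down, we have $\|W\|_2<s$.

For $b\in[0,1]$, define
$$g_{ik}(b)=\sigma\left(\frac{\sum_{j\in\mathcal N_i}v_j+A_{ik}(R'-1)b\,v_k}{|\mathcal N_i|+A_{ik}(R'-1)b}\right).$$
This function is strictly monotone if $k\in\mathcal N_i$, and constant otherwise. Set
$$E(a)_i=\big((X_*)_i,\ (g_{ik}(a_{kl}))_{k,l}\big).$$
This row is a continuous injective function of $(a_j)_{j\in\mathcal N_i}$, and its inverse is continuous by compactness. Also, $E(\Omega)\subset\mathcal U$.

The sets $\mathcal S_k=\{E(a)_k:a\in\Omega\}$ are compact and disjoint. Since $\Phi$ is local, there are continuous functions $\varphi_{kl}:\mathcal S_k\to[0,1]$ with $\varphi_{kl}(E(a)_k)=\Phi(a)_{kl}$. Extend $\varphi_{kl}$ by zero on the other sets $\mathcal S_j$, and then continuously to the whole space with values in $[0,1]$. Give head $(k,l)$ the score
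$$\Psi_{kl}(x,x')=\log\big(1+(R'-1)\varphi_{kl}(x')\big).$$

At $E(a)$, this head gives node $k$ the unnormalized weight $1+(R'-1)\Phi(a)_{kl}$, and every other node the weight $1$. Its output at node $i$ is therefore $g_{ik}(\Phi(a)_{kl})$. This proves property 1. All scores lie in $[0,\log R']$, so all attention matrices lie in $\mathcal P_R$. ∎

## Appendix G. Proof of Theorem 3

**Upper bound on $\rho$.** Let $\pi>0$ satisfy $A\pi=\Lambda\pi$. By **A3**, Jensen's inequality and $P_{ij}\le A_{ij}$,
$$\sum_i\pi_i\,\sigma((Py)_i)^2\le\sum_{i,j}\pi_iP_{ij}y_j^2\le\Lambda\sum_j\pi_jy_j^2.\tag{5}$$
Hence $\rho\le\sqrt\Lambda$ for every family $\mathcal P$.

**Lower bound on $\rho$.** Let $M$ attain $\rho$. Suppose that for each $j$ there is a random $P$ in the closure of $\mathcal P$ whose rows are independent and satisfy $\operatorname{Var}(P_{ij})=g^2/4$ for $i\in\mathcal N_j$. Lemma 3 gives
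$$\rho^2M_{jj}\ge\mathbb E\|Pe_j\|_M^2=\|\mathbb EPe_j\|_M^2+\frac{g^2}4\sum_{i\in\mathcal N_j}M_{ii}.$$
Drop the first term on the right, multiply by $\pi_j$, and sum over $j$. Since $\sum_j\pi_jM_{jj}>0$, we obtain $\rho^2\ge g^2\Lambda/4$.

For $\mathcal P_\infty$, let each $i\in\mathcal N_j$ put all its attention on $j$ or all on another member of $\mathcal N_i$, with equal probability. This gives $g=1$.

For $\mathcal P_{\rm GAT}$ on a regular graph, take $v=Le_j$ and choose the $u_i\in\{0,-L\}$ independently and uniformly. Then
$$g=\frac{e^L}{e^L+\Delta-1}-\frac{e^{\alpha L}}{e^{\alpha L}+\Delta-1}.$$
With $L=\alpha^{-1/2}\log\Delta$, this tends to one. Since $\Lambda=\Delta$, the stated bound follows.

**Strictness.** Suppose $N\ge3$ and $\rho(\mathcal P_\infty,\sigma)\le1$. By Lemma 3, $M\mathbf 1=0$ and every matrix in the closure of $\mathcal P_\infty$ is nonexpansive for $\|\cdot\|_M$.

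That closure contains the transposition of the endpoints of any edge. A nonexpansive involution is an isometry, and these transpositions generate all permutations. Hence $\|\cdot\|_M$ is a positive multiple of $\mu$.

Take distinct nodes $a,b,c$ with $b$ adjacent to both $a$ and $c$, and let $y=e_a-e_c$. Let $b$ attend only to $a$, and let every other node attend only to itself. Then $\mu(Py)^2=3-1/N>2=\mu(y)^2$, a contradiction. ∎

## Appendix H. Proof of Theorem 4

Since $\mu(z)^2=N^{-1}\sum_{i<j}(z_i-z_j)^2$, a $1$-Lipschitz activation satisfies $\mu(\sigma(z))\le\mu(z)$.

### H.1 The complete graph

A row of a matrix in $\mathcal P_R$ is the normalization of a vector in $[1,R]^N$. It is therefore a convex combination of the probability vectors $p_S\propto\mathbf 1+(R-1)\mathbf 1_S$, where $S\subseteq[N]$. Put
$$a_S=\frac{(R-1)|S|}{N+(R-1)|S|}.$$
The vector $p_S$ mixes the uniform distributions on $[N]$ and on $S$, with weights $1-a_S$ and $a_S$. Consequently,
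$$N\|p_S\|_2^2=1-a_S^2+(R-1)a_S(1-a_S),\qquad N\langle p_S,p_T\rangle\ge1-a_Sa_T.$$
It follows that
$$N\|p_S-p_T\|_2^2\le(R-1)\big[a_S(1-a_S)+a_T(1-a_T)\big]-(a_S-a_T)^2\le\frac{R-1}2.$$

By convexity, the same bound holds for any two rows of $P$. Their difference is orthogonal to $\mathbf 1$, so
$$|(Py)_i-(Py)_j|^2\le\frac{R-1}{2N}\,\mu(y)^2.$$
A variance is at most a quarter of the squared range. Hence $\mu(Py)^2\le\frac{R-1}8\mu(y)^2$, and $\rho^2\le(R-1)/8$.

Conversely, suppose $R\ge3$ and $\rho\le1$. Average the form from Lemma 3 over all permutations, which preserve $\mathcal P_R$. This gives $\mu(Py)\le\rho\,\mu(y)$ for every $P$ in the closure of $\mathcal P_R$.

Choose disjoint sets $S,T$ of size $\lfloor N/(R-1)\rfloor$, and let $y=\mathbf 1_S-\mathbf 1_T$. Let $\lfloor N/2\rfloor$ rows of $P$ equal $p_S$, and let the others equal $p_T$. The entries of $Py$ are $\pm a_S$, and $a_S\to1/2$. Therefore
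$$\rho^2\ge\frac{\mu(Py)^2}{\mu(y)^2}=\frac{R-1}8-o(1).$$
For $3\le R\le9$, the hypothesis $\rho\le1$ holds by the upper bound, and the claimed limit follows. For $R>9$ and large $N$, the hypothesis is contradicted.

### H.2 The cycle

Let $L$ be the Laplacian of the cycle, so that uniform attention is $P_0=I-L/3$. Let $y\perp\mathbf 1$ be a unit vector, and put $g=(y^\top Ly)^{1/2}\ge2\sin(\pi/N)$.

The eigenvalues of $L$ lie in $[0,4]$, so $\|P_0y\|_2^2\le1-2g^2/9$. For $P\in\mathcal P_R$, the matrix $P-P_0$ has zero row sums and entries bounded in absolute value by $(R-1)/3$. Thus
$$\|Py\|_2\le1-\frac{g^2}9+\frac{2(R-1)g}3.$$
If $R-1<\frac13\sin(\pi/N)$, the right side is uniformly below one. Hence $\rho<1$.

For the other direction, put $\omega=2\pi/N$ and $\delta=(R-1)/(R+1)$. Define
$$y_i=\cos(\omega i),\qquad P_{ii}=\frac13,\qquad P_{i,i\pm1}=\frac{1\mp\delta\sin(2\omega i)}3.$$
This matrix lies in the closure of $\mathcal P_R$, and
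$$(Py)_i=\frac{1+2\cos\omega+\delta\sin\omega}3\cos(\omega i)-\frac{\delta\sin\omega}3\cos(3\omega i).$$
The first coefficient exceeds one exactly when $\delta>2\tan(\pi/N)$.

Suppose that this holds and $\rho\le1$. Averaging the form from Lemma 3 over rotations gives a circulant $M\in\mathcal Q$ for which $P$ is nonexpansive. The two cosines are $M$-orthogonal and $\|y\|_M>0$. Hence $\|Py\|_M>\|y\|_M$, a contradiction. ∎

## Appendix I. Proof of Theorem 5

**Lower bounds.** At gain $s$, each head's output at a node has norm at most $s\max_j\|X_j\|_2$. The largest row norm therefore grows by at most a factor $s\sqrt K$ per layer. This gives $s_K\ge K^{-1/2}$.

On a regular graph, every $P\in\mathcal P_R$ satisfies $P_{ij}\le\min(1,R/\Delta)A_{ij}$. The computation (5) then gives $\rho^2\le\min(\Delta,R)$. Since $s_K\ge s_\infty$, we conclude that $s_K\ge n^{-1/2}$.

For the upper bound, we construct a fixed point using Kashin's representation of a vector by uniformly small coefficients [19, 20]. Put
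$$\eta=\kappa^2/72,\qquad m=\lfloor\eta n/16\rfloor,\qquad p=4m.$$
For large $n_0$, we have $\eta m\ge3$, $p+1\le K$ and $8m<R$.

**A coloring.** Color the nodes independently and uniformly with $m$ colors. Call a color *rare at $i$* if its relative frequency in $\mathcal N_i$ is below $1/(2m)$.

If $\lceil\eta m\rceil$ colors are rare at $i$, their total count is less than half its mean. By Chernoff's bound and a union bound over sets of colors, this has probability at most $2^me^{-\eta\Delta/8}\le e^{-\eta\Delta/16}$. Each such event is mutually independent of all but $\Delta^2$ others. For large $n_0$, the local lemma gives a coloring $\tau:[N]\to[m]$ with at most $\eta m$ rare colors at every node.

Call a color *bad at $i$* if it is rare or has relative frequency above $1/4$, and *good* otherwise. At most $\eta m+3\le2\eta m$ colors are bad at each node.

**Attainable outputs.** By **A3**, choose $x_0>0$ with $\sigma(4x_0/5)\ge3x_0/4$. Use four width-one heads for each color. Their value column is $x_0$ times the indicator of that color.

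If the color is good at $i$, multiply its attention weights by a factor in $[1,8m]$ before normalizing. Its total attention can then take any value in $[1/4,4/5]$, so the output can take any value in $[x_0/4,3x_0/4]$. If the color is bad, use uniform attention, which gives an output in $[0,x_0]$. All these rows are allowed in $\mathcal P_R$.

Write the output row of node $i$ as $x_0(\frac12\mathbf 1^\top+w)$. The good coordinates of $w$ range freely over $[-1/4,1/4]$. The at most $2\eta p$ bad coordinates are fixed in $[-1/2,1/2]$.

**Closing the loop.** By Kashin's theorem, there is $U\in\mathbb R^{p\times m}$ with orthonormal columns such that $\mathbf 1^\top U=0$ and $\|Uv\|_1\ge\kappa\sqrt p$ for every unit vector $v$. By Cauchy–Schwarz,
$$\max_w\,wUv\ \ge\ \frac14\|Uv\|_1-\frac34\sum_{h\text{ bad}}|(Uv)_h|\ \ge\ \Big(\frac\kappa4-\frac34\sqrt{2\eta}\Big)\sqrt p=\frac{\kappa\sqrt p}8=:r.$$
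The compact convex set of attainable vectors $wU$ thus contains the ball of radius $r$ about the origin.

At each node $i$, choose $w$ with $wU=r\,e_{\tau(i)}^\top$, and let $X$ be the resulting output matrix. For $W=r^{-1}[U,U,U,U]$, the columns of $XW$ are exactly the value columns with which we started. Moreover,
$$\|W\|_2=\frac2r=\frac8{\kappa\sqrt m}=O(n^{-1/2}).$$

**Realization by scores.** Add one head whose value at node $j$ is $\epsilon\tau(j)$, and let the next layer ignore its output. Its value column is a linear combination of the existing ones, so its cost in $\|W\|_2$ tends to zero with $\epsilon$.

This column is positive and nonconstant on every neighborhood. We can therefore choose its attention rows so that all nodes receive different outputs. The rows of the enlarged $X$ are then distinct, so $\mu(X)>0$. Continuous scores can interpolate the finitely many prescribed values on pairs of rows. With these scores, $X$ is a fixed point. ∎

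## Appendix J. Proof of Theorem 6

### J.1 The tanh network

We have $\|W\|_2=s$. Put $g=s\sqrt K>1$, and let $a>0$ solve $\tanh(ga)=a$. We show that the box
$$\mathcal B=\{X:\ |X_{ih}-aZ_{ih}|\le a/3\text{ for all }i,h\}$$
is invariant.

Let $X\in\mathcal B$. If node $j$ has label $(k,\varepsilon)$, then $X_jW$ differs from $ga\varepsilon e_k^\top$ by at most $ga/3$ in each coordinate. Fix $i$ and $h$, and put $\theta=Z_{ih}$. Then
$$\theta(X_jW)_h\in\begin{cases}[2ga/3,\ 4ga/3]&\text{if $j$ has label }(h,\theta),\\ [-4ga/3,\ ga/3]&\text{otherwise.}\end{cases}$$

A neighbor of the first kind exists, and $\theta X_{ih}\ge2a/3$. The neighbors of the second kind therefore receive total attention
$$\xi\le\Delta\exp(-2\gamma ga^2/9).$$
The preactivation, multiplied by $\theta$, lies in $[2ga/3-2ga\xi,\ 4ga/3]$.

Strict concavity gives $\tanh(2ga/3)>2a/3$ and $\tanh(4ga/3)<4a/3$. For large $\gamma$, the output is thus again in $\mathcal B$. All matrices in $\mathcal B$ have the sign pattern of $Z$, and $\mu$ is bounded away from zero on this compact set.

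### J.2 The ReLU network

The matrix $S$ is symmetric, and each row has exactly one nonzero entry in each head. Two distinct rows have disjoint supports if their labels have the same first coordinate. Otherwise their supports meet in one point. It follows that $(S-\mathbf 1\mathbf 1^\top/K)^2$ is block diagonal, with $K\times K$ blocks $KI-\mathbf 1\mathbf 1^\top$. Hence $\|W\|_2=s$.

Put $g=s(K-1)/\sqrt K>1$. Let $\mathcal C(l,u)$ be the set of matrices with the same support as $Z$ and with nonzero entries in $[l,u]$. Take $X\in\mathcal C(l,u)$ with $0<l\le u\le3l/2$, and let $m_j$ be the mean of the nonzero entries of $X_j$. In units of $s/\sqrt K$, the entries of $X_jW$ are:

- $(K-1)m_j$ at the coordinate equal to the label of $j$;
- $-m_j$ at the other coordinates of the same head;
- at most $l/2$ in absolute value elsewhere.

Fix a node $i$ and a coordinate $(h,c)$ in its support. Head $h$ gives neighbor $j$ the score $\gamma X_{i,(h,c)}(X_jW)_{(h,c)}$. Some neighbor has label $(h,c)$. The neighbors with other labels therefore receive total attention at most
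$$\xi(l)=\Delta\exp\big(-\gamma sl^2/(2\sqrt K)\big).$$

Suppose $\xi=\xi(l)<1/(2K)$. The preactivation at $(h,c)$ lies in $[(1-3\xi)gl,\ gu]$. At every other coordinate of head $h$, it is at most
$$\frac s{\sqrt K}\big(-(1-\xi)l+\xi(K-1)u\big)<0.$$
The layer therefore maps $\mathcal C(l,u)$ into $\mathcal C((1-3\xi(l))gl,\ gu)$.

Choose $\gamma$ so that $\sum_{t\ge0}\xi(\frac34g^t)\le1/(12K)$. Starting from $\mathcal C(1,9/8)$, induction shows that the product of the factors $1-3\xi$ stays at least $3/4$. After $t$ layers, the trajectory thus lies in $\mathcal C(\frac34g^t,\frac98g^t)$, and the condition $u\le3l/2$ is preserved. These sets give the required sign pattern and both lower bounds.

Finally, let $a=17/(16g)$, and increase $\gamma$ if necessary. At the input $aZ$, the preactivations lie in $(1,9/8)$ on the support of $Z$ and are strictly negative elsewhere. By continuity, the first layer maps a neighborhood of $aZ$ into $\mathcal C(1,9/8)$. ∎
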